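\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf What Pre-training Can Teach a Rare Cohort:\\ Minimax Rates for Latent Factor Models with Co-occurrence Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings pre-trained on a large health system are used to fit latent factor models to small disease cohorts. Guarantees for this practice depend on how well the embeddings happen to align with the cohort. We determine what pre-training delivers when the only link is that the cohort is a subpopulation of prevalence at least $\eps$. Our model is logistic, with logits bounded around a common sparsity level. The cohort has fixed rank, and the rank of the population is unrestricted. Suppose that there are $p$ codes and $n$ patients with about $s\ge1$ codes each, and let $N=ns$. Given the exact population co-occurrence probabilities of up to $2k$ codes, where $1\le k\le c_0\log(1/\eps)$, the minimax mean squared error for the cohort's logit matrix has order
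\[
\frac1s+\min\Big\{1,\ \frac pN,\ \sqrt{\frac{k\eps^{-1/k}}{N}}\Big\}.
\]
For a large vocabulary, every method based on pairwise co-occurrences therefore needs $N\gg1/\eps$ in the worst case. Logarithmic order lowers the requirement to $N\gg\log(1/\eps)$, which complete knowledge of the population cannot improve. We also construct a contextual kernel with which semidefinite programs of size $(np^k)^{O(1)}$ achieve error $1/s+(\eps^{-1/k}/N)^{1/2}$, up to a factor polynomial in $k\log(2np)$.
\end{abstract}

\section{Introduction}

A cohort study based on electronic health records (EHRs) produces a binary matrix of patients by clinical codes. A latent factor model summarizes it by a short vector for each patient and each code. The theory of these models is well developed \citep{chen2019,wu2024,huang2026}, but their error grows with the number of codes, and a small cohort cannot support a large vocabulary. \citet{tang2026} address this with the knowledge-embedded latent projection (KELP) model. They take the code vectors to be a function of pre-trained embeddings, with bounded norm in a reproducing kernel Hilbert space (RKHS). The number of codes is then replaced by an effective dimension of the kernel.

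This leaves a prior question open. Why should embeddings learned from a general population describe a rare disease, and how rare can the disease be before they stop helping?

\paragraph{The Rare Disease Example.}
\citet{tang2026} analyze 212 patients with multiple sclerosis using embeddings trained on 12.5 million patients. Embeddings of this type are commonly obtained by transforming and factorizing a table of pairwise co-occurrences \citep{hong2021,gan2025}. A disease of prevalence $\eps$ contributes about a fraction $\eps$ of that table. As $\eps$ decreases, its patterns become harder to separate from those of everyone else. The health system could release co-occurrences of larger sets of codes, and one would like to know what that would achieve.

\medskip
We answer these questions in a logistic model with bounded logits and a cohort of fixed rank. The alignment assumption is replaced by the assumption that the cohort is part of the population. Let $N$ be the order of the number of ones in the cohort matrix. We find the minimax risk up to constants when co-occurrences of up to $2k$ codes are known, for $1\le k\le c_0\log(1/\eps)$. If the number of codes per record diverges, the following conditions are necessary and sufficient for uniformly consistent estimation when $\eps$ is small.
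\begin{center}
\begin{tabular}{ll}
\hline
Knowledge of the population & Condition\\
\hline
pairs, or pairs and triples & $N\gg\min\{p,\ \eps^{-1}\}$\\
sets of up to $2k$ or $2k+1$ codes & $N\gg\min\{p,\ k\eps^{-1/k}\}$\\
the entire distribution & $N\gg\min\{p,\ \log(1/\eps)\}$\\
\hline
\end{tabular}
\end{center}
The first line shows that pairwise knowledge can remove the dependence on $p$ for every such cohort. It also shows that no embedding, kernel or network computed from pairwise probabilities avoids the worst-case price $1/\eps$. Higher orders reduce that price exponentially.

We then show that the gain does not require exhaustive search. We construct a kernel on pairs consisting of a context and a code, where a context is a polynomial of degree less than $k$ in the other codes. Up to a small error and logarithmic factors, a typical cohort patient has squared RKHS norm $\eps^{-1/k}$ in a suitable context. A single spectral norm constraint handles all contexts at once. For fixed $k$, this gives semidefinite programs of polynomial size that attain the minimax rate up to logarithms whenever $p^2\ge k\eps^{-1/k}N$.

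Earlier work on matrix estimation with side information measures the gain by how much of the signal the covariates explain. This is true of projected principal components \citep{fan2016}, of KELP, and of the estimator of \citet{agarwal2026}, which reverts to the usual low-rank rate when the covariates are uninformative. \citet{xu2021} transfer embeddings under the assumption that few of them change. Our assumption is a bound on a density ratio, which \citet{saunshi2021} used to study transfer from language models. Combining a large mixed sample with a small sample from the component of interest is the semi-verified model of \citet{charikar2017}.

The closest trade-off we know is that of \citet{kong2020}. For a separated mixture of $K$ linear regressions, they show that batches of size about $\ell K^{1/\ell}$ suffice when moments of order $O(\ell)$ are used. Powers $\eps^{-1/(2k)}$ and moment-matching constructions also appear in list-decodable mean estimation \citep{diakonikolas2018,kothari2018}. We use the same two basic ideas, H\"older's inequality and moment matching. What is new is the matching pair of bounds for a latent factor model, with explicit dependence on the order and with no finiteness or separation condition on the population, together with the contextual kernel.

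Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} gives two estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} describes their limits. All proofs are in the Supplementary Material that follows.

\paragraph{Notation}
We write $|\cdot|$ for a Euclidean or Hilbert norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The root mean square of the entries of a vector or matrix is $\|\cdot\|$, and $\ip{g}{x}=g^\top x/p$ on $\R^p$. Scalar functions act entrywise, $\sigma(t)=e^t/(1+e^t)$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C,C_1,\dots$ depend only on the rank $r$ and the bound $M$ introduced below.

\section{A Subpopulation Model for Knowledge Fusion}\label{sec:model}

Fix $M>0$ and an integer $r\ge1$. A patient has a latent profile $\theta\in[-M,M]^p$. Given the profile, the record $y\in\{0,1\}^p$ has independent entries with
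\begin{equation}\label{eq:model}
\Pr(y_j=1\mid\theta)=\sigma(\rho+\theta_j),\qquad j\in[p].
\end{equation}
The sparsity parameter $\rho\le0$ may diverge. Put $\pi=e^\rho$ and $s=p\pi$, so that the expected length of a record has order $s$. We assume throughout that $s\ge1$ and $0<\eps\le1/2$.

The \emph{population} is an arbitrary law $G$ on $[-M,M]^p$. A \emph{cohort} is a law $Q$ with the following two properties.
\begin{itemize}
\item[(A1)] $G=\eps Q+(1-\eps)G'$ for some law $G'$.
\item[(A2)] For some fixed $V\in\R^{p\times r}$, $Q$ is supported on vectors $\alpha\bm 1_p+Vu$ with $\alpha\in\R$ and $u\in\R^r$.
\end{itemize}
We draw $n$ profiles independently from $Q$ and collect them as the rows of $\Theta$. We observe the matrix $Y$ of their records, and set $N=ns$. Thus $\rho+\Theta_{ij}=\rho+\alpha_i+u_i^\top v_j$, as in KELP, but nothing is assumed about the smoothness of the $v_j$ or the conditioning of the factors.

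The external knowledge is the \emph{table of order $\ell$}, which lists the population probabilities
\[
P_J=\Pr\nolimits_G(y_j=1\text{ for all }j\in J),\qquad J\subset[p],\ |J|\le\ell .
\]
We treat $\rho,\eps,r,M$ as known and study
\[
\mc R_\ell=\inf_{\widehat\Theta}\ \sup_{(G,Q)}\ \frac1{np}\E\|\widehat\Theta-\Theta\|_F^2 .
\]
The infimum is over functions of $Y$ and the table of order $\ell$, and the supremum is over pairs satisfying (A1) and (A2). We write $\mc R_\infty$ when the estimator is given $G$ itself.

\paragraph{Moments determined by the table.}
Let $\phi(t)=\sigma(\rho+t)/\pi=e^t/(1+\pi e^t)$, and call $x=\phi(\theta)$ the intensity of a patient. On a bounded interval, $\phi$ and $\phi'$ are bounded away from zero, and $\phi$ and each of its derivatives are bounded, uniformly in $\pi\le1$.

Binary records do not reveal moments with repeated indices, such as $\E x_j^2$. We therefore introduce a rounded vector $z\in\{0,B\}^p$, where $B=2e^M$. Given $x$, its entries are independent with means $x_j$. Their conditional variances $x_j(B-x_j)$ lie in $[c,C]$. Expectations involving $z$ are always taken under $G$. If $J$ is the set of distinct indices among $j_1,\dots,j_\ell$, then
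\begin{equation}\label{eq:moments}
\E(z_{j_1}\cdots z_{j_\ell})=B^{\ell-|J|}\pi^{-|J|}P_J .
\end{equation}
Hence the table of order $2k$ determines $H(g)=\E\ip gz^{2k}$. By (A1) and Jensen's inequality,
\begin{equation}\label{eq:dom}
\eps\,\E_Q\ip gx^{2k}\le H(g)\qquad\text{for all }g\in\R^p .
\end{equation}

\begin{remark}[Comparison with the RKHS assumption]
For $k=1$, (\ref{eq:dom}) says that $\E_Qxx^\top\preceq\eps^{-1}\E zz^\top$. So whenever $\E_Qa(\theta)^2\le1$, the vector $\E_Q[a(\theta)x]$ has norm at most $\eps^{-1/2}$ in the RKHS of the bounded kernel $\E z_jz_l$. A condition like (C2) of \citet{tang2026} thus holds automatically. It holds for loadings on the probability scale, however, and not directly for the $v_j$. Lemma~\ref{lem:entropy} passes from one scale to the other.
\end{remark}

\section{Estimation Method}\label{sec:method}

Let $d=r+1$. By Auerbach's lemma, a subspace of $(\R^p,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm one. We may therefore absorb $\alpha$ and fix, for each law on $[-M,M]^p$ satisfying (A2), a representation
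\begin{equation}\label{eq:auerbach}
\theta=Vu,\qquad V\in[-1,1]^{p\times d},\quad u\in[-M,M]^d .
\end{equation}
From now on $V$ and $u$ refer to this representation.

\subsection{Likelihood-based Estimation over Compatible Cohorts}\label{sec:sieve}

Let $\delta\in(0,1]$, and let $\widehat H$ be either $H$ or an estimate of it. Call a law $Q$ on $[-M,M]^p$ \emph{compatible} if it satisfies (A2) and
\begin{equation}\label{eq:compatible}
\eps\,\E_Q\ip gx^{2k}\le\widehat H(g)+\eps\delta^{4k}/2\qquad\text{whenever }\|g\|_\infty\le1 .
\end{equation}
Let $\mc V$ be a smallest nonempty subset of $[-1,1]^{p\times d}$ such that every compatible $Q$ has some $V'\in\mc V$ with $\E_Q\|Vu-V'u\|^2\le C_1\delta^2$. The first estimator maximizes the Bernoulli likelihood over a maximal $\eta$-separated subset, in the norm $\|\cdot\|$, of
\begin{equation}\label{eq:sieve}
\{UV'^\top:\ U\in[-M,M]^{n\times d},\ V'\in\mc V\},\qquad \eta^2=C_2(2nd+\log|\mc V|)/N .
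\end{equation}
Here and in Algorithm~\ref{algo}, $C_1,\dots,C_4$ are sufficiently large constants. This estimator loses no logarithms, but it requires exhaustive search.

\subsection{Contextual Kernel Algorithm}

A subspace of small dimension chosen before seeing the cohort cannot work. For example, let $p\ge1/\eps$ be a power of two, and let $G$ be uniform on $\lfloor1/\eps\rfloor$ orthogonal vectors in $\{\pm M\}^p$. Each atom is a cohort. Any subspace of dimension at most $\lfloor1/\eps\rfloor/2$ misses at least half the squared norm of one of them. We therefore let the kernel depend on a context.

Let $\mc P_\ell$ be the space of multilinear polynomials in $p$ variables of degree at most $\ell$, with inner product $\E f(z)g(z)$. This is nondegenerate because $z$ takes every value in $\{0,B\}^p$ with positive probability. The \emph{context space} is $\mc C=\mc P_{k-1}$, which we identify with a Euclidean space through an orthonormal basis. For $\ell<k$, let $\Pi_{\ell j}$ be the orthogonal projection of $\mc C$ onto the members of $\mc P_\ell$ that do not involve $z_j$. The \emph{contextual kernel} is the positive semidefinite matrix $\bm K$ on $\mc C\otimes\R^p$ defined by
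\begin{equation}\label{eq:kernel}
\bm f^\top\bm K\bm f=\frac1p\sum_{\ell=0}^{k-1}\E\Big\{\sum_{j=1}^pz_j\,(\Pi_{\ell j}f_j)(z)\Big\}^2,\qquad \bm f=(f_1,\dots,f_p)\in\mc C^p .
\end{equation}
By (\ref{eq:moments}), it is computed from the table of order $2k$ by linear algebra. Its diagonal blocks satisfy $\|\bm K_{jj}\|_2\le kB^2/p$. For $k=1$ it is the ordinary co-occurrence kernel $p^{-1}\E zz^\top$.

Algorithm~\ref{algo} denoises one batch of patients at a time. It adds what it has learned to the kernel before moving to the next batch.

\begin{algo}[Contextual kernel projection]\label{algo}
The input is $\bm K$ and disjoint batches $Y_1,\dots,Y_T$ of $b$ records each. Set
\[
\delta_b^2=\frac1s+\sqrt{\frac{\eps^{-1/k}}{bs}},\qquad R=\lceil C_3\log(2p)\rceil^d,\qquad A_0=0\in\R^{p\times p}.
\]
For $t=0,\dots,T-1$, do the following.
\begin{enumerate}
\item Set $\nu=\delta_b^2+s^{-1+2^{-t}}+1/b$, \ $\lambda=\nu\eps^{1/k}$, \ and $\mu=C_4k\log(2np)\sqrt{(b+k/\lambda)/(bs)}$.
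\item Form $\bm K_t=\bm K+I\otimes A_t$, \ $\bm S=\bm K_t(\bm K_t+\lambda I)^{-1}$, \ and $D=\nu(A_t+\nu I)^{-1}$.
\item Let $Z_{t+1}$ minimize $\|ZD^{1/2}\|_F$ over $b\times p$ matrices $Z$ such that the entries of $\sqrt{bp}\,Z$ lie in $[\phi(-M),\phi(M)]$ and
\begin{equation}\label{eq:constraint}
\Big\|\Big\{I\otimes\Big(\frac{Y_{t+1}}{\pi\sqrt{bp}}-Z\Big)\Big\}\bm S^{1/2}\Big\|_2\le\mu .
\end{equation}
If there is no such matrix, drop (\ref{eq:constraint}).
\item Set $A_{t+1}=\widetilde Z_{t+1}^\top\widetilde Z_{t+1}$, where $\widetilde Z_{t+1}$ is the singular value decomposition of $Z_{t+1}$ truncated at rank $R$.
\end{enumerate}
Return $\phi^{-1}(\sqrt{bp}\,Z_T)$ as the estimate of the profiles in the last batch.
\end{algo}

To estimate all of $\Theta$, let $T_0=\lceil\log_2\log_2(4s)\rceil$. Take $T=T_0$ if $n\ge T_0$ and $T=1$ otherwise, and put $b=\lfloor n/T\rfloor$. Cover the patients by $\lceil n/b\rceil\le2T$ fixed sets of size $b$. Run the algorithm with each set as the last batch, and keep one estimate for each patient according to a fixed rule.

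\begin{remark}[Complexity]
Since $\dim\mc C\le(p+1)^{k-1}$, the procedure solves at most $2T_0^2$ semidefinite programs of size $(np^k)^{O(1)}$. It needs no initial estimate.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

All results concern the model of Section~\ref{sec:model}. They are non-asymptotic and hold for all $n$ and $p$. Write
\[
\kappa=k\,\eps^{-1/k}.
\]

\subsection{Statistical Error}

The first theorem gives the minimax rate. Part (a) is proved in Supplementary Material~\ref{app:upper}, and parts (b) and (c) in Supplementary Material~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $s\ge1$, $0<\eps\le1/2$ and $k\ge1$, and put
\[
\Psi=\frac1s+\min\Big\{1,\ \frac pN,\ \sqrt{\frac\kappa N}\Big\}.
\]
There is an absolute constant $c_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] $\mc R_{2k}\le C\Psi$.
\item[(b)] If $k\le c_0\log(1/\eps)$, then $\mc R_{2k}\ge\mc R_{2k+1}\ge c\Psi$.
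\item[(c)] $\mc R_\infty\ge c\,[\,1/s+\min\{1,\ p/N,\ \log(1/\eps)/N\}\,]$.
\end{itemize}
\end{theorem}

The term $1/s$ is the cost of locating each patient, and $p/N$ is the cost of learning the code vectors from the cohort alone. The table improves on the latter when $p^2$ exceeds $\kappa N$. In the range of part (b), passing from an even order to the next odd order does not change the rate.

\begin{corollary}\label{cor}
Consider a sequence of problems with $r,M$ fixed and $1\le k\le c_0\log(1/\eps)$. Then $\mc R_{2k}\to0$ if and only if $s\to\infty$ and $N/\min\{p,\kappa\}\to\infty$. The same is true of $\mc R_{2k+1}$. If $k=\lfloor c_0\log(1/\eps)\rfloor$, this condition is also equivalent to $\mc R_\infty\to0$.
\end{corollary}

The last assertion follows from part (c), because $\kappa\asymp\log(1/\eps)$ for that choice of $k$.

In practice the table is estimated. The next theorem, also proved in Supplementary Material~\ref{app:upper}, shows that the required number of population records grows only linearly in $p$, although the table has order $p^{2k}$ entries for fixed $k$.

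\begin{theorem}\label{thm:finite}
Assume (A1) and (A2). Compute $\widehat H$ from (\ref{eq:moments}) using the empirical frequencies in $m$ independent records from $G$, independent of the cohort sample. If $\delta\in(0,1]$,
\[
N\ge\kappa\delta^{-4}\qquad\text{and}\qquad m\ge p\,\eps^{-2}\{C(1+k/s)\delta^{-3}\}^{4k},
\]
then the estimator of Section~\ref{sec:sieve} satisfies $(np)^{-1}\E\|\widehat\Theta-\Theta\|_F^2\le C(1/s+\delta^2)$.
\end{theorem}

For fixed accuracy $\delta$ and $k\le\min\{s,\log(1/\eps)\}$, this asks for $p$ times a polynomial in $1/\eps$ population records.

\subsection{Error of the Contextual Kernel Algorithm}

\begin{theorem}\label{thm:algo}
Assume (A1) and (A2), and suppose that the exact table of order $2k$ is given, for any $k\ge1$. The estimator built from Algorithm~\ref{algo} satisfies
\[
\frac1{np}\E\|\widehat\Theta-\Theta\|_F^2\le C\{k\log(2np)\}^C\Big(\frac1s+\sqrt{\frac{\eps^{-1/k}}N}\Big).
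\]
\end{theorem}

When $k\le c_0\log(1/\eps)$ and $p^2\ge\kappa N$, the algorithm is therefore minimax up to the displayed prefactor. The proof is in Supplementary Material~\ref{app:algo}.

\begin{remark}[Origin of the exponent]
Let
\[
\gamma_\ell(x)=\sup\{f(x)^2:\ f\in\mc P_\ell,\ \E f(z)^2\le1\}.
\]
This is the reciprocal of the Christoffel function, which measures how unusual $x$ is in the population \citep{lasserre2019}. We have $\gamma_0=1$, and for a typical cohort patient $\gamma_k$ is at most $1/\eps$ up to a polynomial in $k\log(2p)$. One of the $k$ ratios $\gamma_{\ell+1}/\gamma_\ell$ is therefore at most about $\eps^{-1/k}$. That ratio bounds the patient's squared RKHS norm, up to a small error, when the extremal polynomial of degree $\ell$ is used as the context.
\end{remark}

\section{Discussion}\label{sec:disc}

In the bounded logistic model, membership in the pre-training population is enough to make co-occurrence knowledge useful to a cohort of fixed rank. Its worst-case value is governed by $k\eps^{-1/k}$. For example, releasing co-occurrences of four codes instead of two lowers the required cohort size from order $1/\eps$ to order $\eps^{-1/2}$ recorded codes, when the vocabulary is large.

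The results have several limits. The lower bounds are worst-case statements, so pairwise embeddings may do much better in a particular population. They concern exact tables, and part (b) of Theorem~\ref{thm:main} does not cover embeddings that draw on text or ontologies. Assumption (A1) can fail between institutions with different coding practices. The bound $M$ applies to the whole population and excludes codes of very different frequencies. Theorem~\ref{thm:algo} is proved for an exact table, and we have not evaluated the algorithm numerically. Finally, for $k>c_0\log(1/\eps)\ge1$ we have determined the threshold for consistency but not the exact rate.

\appendix
\section*{Supplementary Material}

\section{Proofs of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:finite}}\label{app:upper}

Let $h(g)=\{H(g)/\eps\}^{1/(2k)}$. This is a norm on $\R^p$.

\begin{lemma}\label{lem:entropy}
Let $\delta\in(0,1]$. Let $\mc Q$ be the set of laws on $[-M,M]^p$ that satisfy (A2) and
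\begin{equation}\label{eq:class}
(\E_Q\ip gx^2)^{1/2}\le h(g)+\delta^2\|g\|_\infty\qquad\text{for all }g .
\end{equation}
There is a set of at most $\exp(C\kappa/\delta^2)$ matrices in $[-1,1]^{p\times d}$ such that every $Q\in\mc Q$ satisfies $\E_Q\|Vu-V'u\|^2\le C_1\delta^2$ for some $V'$ in the set.
\end{lemma}

\begin{proof}
\emph{Step 1: the probability scale.} Let $\mc Z=\{w:\ip gw\le h(g)\text{ for all }g\}$, the compact convex set with support function $h$. For $g\sim N(0,pI_p)$ we have $\ip gw\sim N(0,\|w\|^2)$. By Jensen's inequality and Fubini's theorem,
\[
\E_g\sup_{w\in\mc Z}\ip gw\le\eps^{-1/(2k)}\big(\E_z\E_g\ip gz^{2k}\big)^{1/(2k)}\le B\sqrt{2\kappa}.
\]
Sudakov's inequality bounds the logarithm of the $\delta$-covering number by $C\delta^{-2}$ times the square of the left side \citep[Section~7.4]{vershynin2018}. So $\mc Z$ is covered by $\exp(C\kappa/\delta^2)$ balls of radius $\delta$ in $\|\cdot\|$.

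Let $w=\E_Q[a(u)x]$, where $Q\in\mc Q$ and $\E_Qa^2\le1$. Then $\|w\|_\infty\le B$, and $\ip gw$ is at most the right side of (\ref{eq:class}). Support functions add, so $w=w_0+w_1$ with $w_0\in\mc Z$ and $p^{-1}\sum_j|w_{1j}|\le\delta^2$. Clip the entries of $w_0$ to $[-B,B]$. The result differs from $w$ in entry $j$ by at most $\min\{|w_{1j}|,2B\}$, so it is within $\sqrt{2B}\,\delta$ of $w$. Clipping is a contraction. Hence all such vectors $w$ are covered by $\exp(C\kappa/\delta^2)$ balls of radius $C\delta$.

\emph{Step 2: the logit scale.} For $Q\in\mc Q$, let $v_j$ be the rows of $V$, and define
\[
\Sigma=\E_Quu^\top+\delta^2I,\qquad F(v)=\E_Q[u\,\phi(u^\top v)]\ \text{ on }[-1,1]^d,\qquad w_j=\Sigma^{-1/2}F(v_j).
\]
Each coordinate of $\Sigma^{-1/2}u$ has second moment at most one. So Step~1 applies to each of the $d$ columns of the matrix with rows $w_j$.

Partition $\mc Q$ so that any two laws $Q,Q'$ in one cell satisfy
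\[
\frac1p\sum_j|w_j-w_j'|^2\le C\delta^2,\qquad\|\Sigma^{-1/2}-\Sigma'^{-1/2}\|_2\le\delta,\qquad\sup_v|F(v)-F'(v)|\le\delta^2,
\]
where primes refer to $Q'$. The first requirement needs $\exp(C\kappa/\delta^2)$ cells. The second needs $(C/\delta^2)^{d^2}$, since $\|\Sigma^{-1/2}\|_2\le1/\delta$. For the third, the derivatives of $F$ up to order $d$ are bounded by $C$. Such functions of $d$ variables have sup-norm entropy at most $C/t$ at radius $t$ \citep[Theorem~2.7.1]{vdv1996}, so $\exp(C/\delta^2)$ cells suffice. As $\kappa\ge1$, the total is $\exp(C\kappa/\delta^2)$.

Choose one law $Q'$, with matrix $V'$, from each cell. For $Q$ in the same cell,
\[
\Sigma^{-1/2}\{F(v_j)-F(v_j')\}=w_j-w_j'+(\Sigma'^{-1/2}-\Sigma^{-1/2})F'(v_j')+\Sigma^{-1/2}(F'-F)(v_j').
\]
This has norm at most $\eta_j=|w_j-w_j'|+C\delta$. Put $\Delta_j=v_j-v_j'$. Since $\phi'\ge c$ on $[-dM,dM]$, we have $\Delta_j^\top\{F(v_j)-F(v_j')\}\ge c\,\E_Q(u^\top\Delta_j)^2$. Therefore
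\[
\Delta_j^\top\Sigma\Delta_j\le C\eta_j(\Delta_j^\top\Sigma\Delta_j)^{1/2}+C\delta^2,
\]
which gives $\E_Q(u^\top\Delta_j)^2\le C(\eta_j^2+\delta^2)$. Averaging over $j$ proves the lemma.
\end{proof}

The next lemma is the classical local entropy argument \citep{birge1983}, written out for our model.

\begin{lemma}\label{lem:sieve}
Let $\mc M\subset[-dM,dM]^{n\times p}$, $\Lambda\ge1$ and $\eta^2=C_2\Lambda/N$. Let $\mc N$ be a maximal $\eta$-separated subset of $\mc M$. Suppose that, for all $t\ge1$, every ball of radius $t\eta$ centered in $\mc N$ contains at most $e^{\Lambda t^2}$ points of $\mc N$. Then, for every fixed $\Theta\in[-M,M]^{n\times p}$, the maximizer of the likelihood over $\mc N$ satisfies
\[
\E\|\widehat\Theta-\Theta\|^2\le C\Big(\inf_{\Theta'\in\mc M}\|\Theta'-\Theta\|^2+\frac\Lambda N\Big).
\]
\end{lemma}

\begin{proof}
Since $\sigma'(\rho+t)=\pi\phi'(t)$, the Kullback--Leibler divergence between the laws of $Y$ under two such matrices satisfies
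\begin{equation}\label{eq:KL}
cN\|\Theta-\Theta'\|^2\le\mathrm{KL}(\Theta,\Theta')\le CN\|\Theta-\Theta'\|^2 .
\end{equation}
Let $\Theta_0\in\mc N$ be nearest to $\Theta$, at distance $a\le\inf_{\mc M}\|\Theta'-\Theta\|+\eta$. Take $\Theta'\in\mc N$ with $\tau=\|\Theta'-\Theta_0\|\ge Ca$, for a large $C$. By (\ref{eq:KL}), the log-likelihood ratio of $\Theta'$ to $\Theta_0$ has mean at most $-cN\tau^2$. Its centered part is $\sum_{ij}(Y_{ij}-\E Y_{ij})(\Theta'-\Theta_0)_{ij}$, which has bounded terms and variance at most $CN\tau^2$. By Bernstein's inequality, the log-likelihood ratio is nonnegative with probability at most $e^{-cN\tau^2}$. Summing over dyadic shells gives, for $\tau\ge\max\{Ca,\eta\}$ and large $C_2$,
\[
\Pr(\|\widehat\Theta-\Theta_0\|\ge\tau)\le\sum_{i\ge0}\exp\big(4^{i+1}\Lambda\tau^2/\eta^2-c4^iN\tau^2\big)\le Ce^{-cN\tau^2/2}.
\]
Integrating this tail proves the claim.
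\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Xi=\sup_{\|g\|_\infty\le1}|\widehat H(g)-H(g)|$, and suppose that $\Xi\le\eps\delta^{4k}/2$. By (\ref{eq:dom}), the true cohort is compatible. Every compatible law satisfies, for $\|g\|_\infty=1$,
\[
(\E_Q\ip gx^2)^{1/2}\le\{H(g)/\eps+\delta^{4k}\}^{1/(2k)}\le h(g)+\delta^2,
\]
and hence (\ref{eq:class}) by homogeneity. So $\log|\mc V|\le C\kappa/\delta^2$ by Lemma~\ref{lem:entropy}.

The set (\ref{eq:sieve}) lies in $|\mc V|$ linear spaces of dimension at most $nd$. A ball of radius $t\eta$ therefore contains at most $|\mc V|(2t+1)^{nd}$ of the separated points. Apply Lemma~\ref{lem:sieve} conditionally on $\Theta$, with $\Lambda=2nd+\log|\mc V|$, and then average over $\Theta$. This gives
\begin{equation}\label{eq:upper}
\E\|\widehat\Theta-\Theta\|^2\le C\Big(\delta^2+\frac1s+\frac{\kappa}{N\delta^2}\Big).
\end{equation}
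With the exact table, $\Xi=0$. If $\kappa\le N$, the choice $\delta^4=\kappa/N$ gives the bound $C(1/s+\sqrt{\kappa/N})$.

Next let $\mc M$ consist of all matrices of rank at most $d$ in $[-M,M]^{n\times p}$. Their differences have rank at most $2d$. The matrices of rank at most $2d$ and unit Frobenius norm have a $t$-net of size $(9/t)^{2d(n+p+1)}$ for $t\le1$ \citep[Lemma~3.1]{candes2011}. So Lemma~\ref{lem:sieve} applies with $\Lambda=C(n+p)$ and gives the bound $C(1/s+p/N)$. Finally, the zero estimator has risk at most $M^2$. The best of the three bounds is at most $C\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The function $\widehat H-H$ is the diagonal of a $2k$-linear form. So $\Xi$ is at most the largest absolute value of that form over the $2^{2kp}$ choices of sign vectors. For each choice, the form is a centered average of $m$ independent terms. By (\ref{eq:moments}) and $\pi\le1\le B$, the uncentered term from a record $y$ has absolute value at most $W=(B\sum_jy_j/s)^{2k}$.

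Given the profile, $\sum_jy_j$ is a sum of independent Bernoulli variables with mean at most $Bs$. Its $L^{4k}$ norm is thus at most $C(s+k)$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\,\Xi\le C\sqrt{kp\,\E W^2/m}\le\{C(1+k/s)\}^{2k}\sqrt{p/m}.
\]
By the condition on $m$, the right side is at most $\eps\delta^{6k}/2$. Markov's inequality gives $\Pr(\Xi>\eps\delta^{4k}/2)\le\delta^{2k}\le\delta^2$. On that event the loss is at most $C$. Off it, (\ref{eq:upper}) holds conditionally on the population sample, and $\kappa/(N\delta^2)\le\delta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:lower}

We construct $2^q$ populations that have the same table but contain different cohorts.

\begin{lemma}\label{lem:hide}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Let $q\ge1$ and $\beta\in(0,1]$ satisfy $\max\{k,q\beta^2\}\le c_1\kappa$. For each $\tau\in\{\pm1\}^q$ there is a law $G_\tau$ on $[-1,1]^q$ with mass at least $\eps$ at each of $\pm\beta\tau$, and the moments of $G_\tau$ up to order $2k+1$ do not depend on $\tau$.
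\end{lemma}

\begin{proof}
All constants in this proof are absolute. Let $G_0$ be the law of $t\xi$, where $t$ is uniform on $[-1,1]$ and $\xi$ is independent and uniform on $\{\pm1\}^q$. Let $f=\sum_{j=0}^{2k}f_j$ be a polynomial, with $f_j$ homogeneous of degree $j$.

Each coefficient of a univariate polynomial of degree at most $2k$ is bounded by $C^k$ times its mean absolute value on $[-1,1]$. Indeed, its $i$th Legendre coefficient is at most $2i+1$ times that mean, and the coefficients of the $i$th Legendre polynomial are at most $4^i$ in absolute value. Applying this to $t\mapsto f(t\xi)$ gives $\E|f_j(\xi)|\le C^k\E_{G_0}|f|$.

On $\{\pm1\}^q$, $f_j$ agrees with a multilinear polynomial of degree at most $j$. Its $L^2$ norm is therefore at most $e^j$ times its $L^1$ norm \citep[Theorem~9.22]{odonnell2014}. The Cauchy--Schwarz inequality, applied to its coefficients, gives
\[
|f_j(\beta\tau)|\le\Big\{\beta^{2j}\sum_{i\le j}\binom qi\Big\}^{1/2}e^j\,\E|f_j(\xi)| .
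\]
Put $w=\max\{1,q\beta^2/k\}$, so that $w\le c_1\eps^{-1/k}$. As $\beta\le1$, the term in braces is at most $\sum_{i\le2k}(q\beta^2)^i/i!\le e^kw^{2k}$. Summing over $j$ and taking $c_1$ small enough, we obtain
\[
|f(\beta\tau)|\le(Cw)^k\,\E_{G_0}|f|\le\frac1{2\eps}\E_{G_0}|f| .
\]
By the Hahn--Banach theorem in $L^1(G_0)$, there is a function $\chi$ with $|\chi|\le1$ such that $\E_{G_0}\chi f=2\eps f(\beta\tau)$ for all $f$ of degree at most $2k$. Add an atom of mass $2\eps$ at $\beta\tau$ to the measure $(1-\chi)G_0$. The result is nonnegative and has the same moments as $G_0$ up to order $2k$, including total mass one. Let $G_\tau$ be the average of this law and its reflection through the origin. Reflection preserves moments of even order, and averaging makes those of odd order vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $c_0=1/\log(1/c_1)$, so that $k\le c_0\log(1/\eps)$ is equivalent to $k\le c_1\kappa$. Set
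\[
q=\big\lfloor\min\{p,N,\sqrt{\kappa N}\}\big\rfloor\ge1,\qquad\beta^2=c_2q/N,
\]
for a small constant $c_2\le c_1$. Then $\beta\le1$ and $q\beta^2\le c_1\kappa$, so Lemma~\ref{lem:hide} applies.

Divide the codes into $q$ blocks whose sizes differ by at most one. Map $w\in[-1,1]^q$ to the profile with intensity $\phi(0)+c_3w_a$ on block $a$. For small $c_3$ this profile lies in $[-M,M]^p$. Each $P_J$ is the expectation of a polynomial in $w$ of degree $|J|$. So the images of the laws $G_\tau$ all have the same table of order $2k+1$.

Let $Q_\tau$ be uniform on the images of $\pm\beta\tau$. It satisfies (A1). Its two profiles have the form $\alpha\bm1_p\pm v$, where $v$ equals $\tau_a$ times a fixed number of order $\beta$ on block $a$. So it satisfies (A2) with rank one.

Give $\tau$ the uniform prior and reveal the sign of each patient, which can only help. The squared distance between two parameter matrices then has order $\beta^2/q$ times the Hamming distance between their values of $\tau$. By (\ref{eq:KL}), changing one coordinate of $\tau$ gives a divergence of at most $CN\beta^2/q\le1$, for small $c_2$. Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} shows that the expected Hamming error of any estimator of $\tau$ is at least $cq$. Hence
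\[
\mc R_{2k+1}\ge c\beta^2\ge c\min\{1,\ p/N,\ \sqrt{\kappa/N}\}.
\]

For $\mc R_\infty$, take $q=\lfloor\min\{p,N,\log_2(1/\eps)\}\rfloor$ and again $\beta^2=c_2q/N$. Let $G$ be uniform on the images of all $2^q$ points $\beta\tau$. Each has mass at least $\eps$, so every $Q_\tau$ is a cohort of this one population. The same argument gives $\mc R_\infty\ge cq/N$.

Finally, let $G=Q$ be uniform on $\pm c\,s^{-1/2}\bm1_p$. The two possible laws of a record have divergence at most one for small $c$, and the other records carry no information about its sign. Thus $\mc R_{2k+1}\ge\mc R_\infty\ge c/s$. Combining these bounds proves both parts.
\end{proof}

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

Write $\bar x=x/\sqrt p$. The letter $L$ denotes quantities of the form $C\{k\log(2np)\}^C$, taken to be at least one.

We use the following expansion twice. Condition on the intensity $x'$ of a population member, and write $f\in\mc P_k$ as $\sum_{|J|\le k}f_J\prod_{j\in J}(z_j-x_j')$. The products are conditionally orthogonal, so
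\begin{equation}\label{eq:parseval}
\E(|f(z)|^2\mid x')=\sum_J|f_J|^2\prod_{j\in J}\mathrm{Var}(z_j\mid x').
\end{equation}

\subsection{Cohort Patients Are Smooth in Some Context}

\begin{lemma}\label{lem:lift}
For every intensity $x$ there are a unit vector $\psi\in\mc C$ and a vector $\bm w\in\mc C\otimes\R^p$ such that
\[
\bm w\bm w^\top\preceq\gamma_k(x)^{1/k}\bm K,\qquad|\bm w-\psi\otimes\bar x|^2\le Ck/p .
\]
\end{lemma}

\begin{proof}
Since $\gamma_0=1$, some $\ell<k$ satisfies $\gamma_{\ell+1}\le\gamma_k^{1/k}\gamma_\ell$ at $x$. Let $\psi\in\mc P_\ell$ be the unit vector with $\E\psi(z)f(z)=f(x)/\sqrt{\gamma_\ell}$ for all $f\in\mc P_\ell$. Define $\bm w$ by its blocks $w_j=\bar x_j\Pi_{\ell j}\psi$.

For $\bm f\in\mc C^p$, the polynomial $F=\sum_jz_j\Pi_{\ell j}f_j$ is multilinear and belongs to $\mc P_{\ell+1}$. We have $\bm w^\top\bm f=F(x)/\sqrt{p\gamma_\ell}$. Therefore
\[
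(\bm w^\top\bm f)^2\le\frac{\gamma_{\ell+1}}{\gamma_\ell}\,\frac{\E F(z)^2}p\le\gamma_k^{1/k}\,\bm f^\top\bm K\bm f .
\]
For the second claim, $\psi-z_j\partial_j\psi$ does not involve $z_j$. So $|\psi-\Pi_{\ell j}\psi|^2\le B^2\E(\partial_j\psi)^2$. In (\ref{eq:parseval}), each set $J$ has at most $k$ elements and each variance is at least $c$. Hence $\sum_j\E(\partial_j\psi)^2\le Ck\,\E\psi^2=Ck$. The claim follows because $\bar x_j^2\le B^2/p$.
\end{proof}

\begin{lemma}\label{lem:analytic}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] There is a subspace of dimension at most $R$ within distance $p^{-1/2}$ of $\bar x$, for $Q$-almost every patient.
\item[(ii)] $\E_Q\gamma_k(x)^{1/k}\le L\eps^{-1/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use a standard approximation fact. Suppose that a function with values in a Hilbert space is analytic, with norm at most $K$, on a fixed complex neighborhood of $[-M,M]^d$. Its Chebyshev coefficient of multi-index $a$ then has norm at most $CKe^{-c(a_1+\dots+a_d)}$. This is the contour integral estimate of \citet[Theorem~8.1]{trefethen2013}, applied in each variable. On the real cube, the values of the function thus lie within $CKe^{-cj}$ of a subspace of dimension at most $j^d$, for every $j\ge1$.

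When $|\mathrm{Im}\,t|\le1$ we have $|1+\pi e^t|\ge1$. So $x(u)=\phi(Vu)$ is analytic, with entries bounded by $C$, on a neighborhood of the cube that depends only on $d$ and $M$. Applying the fact to $\bar x(u)$ proves (i).

For (ii), the Cauchy--Schwarz inequality and (\ref{eq:parseval}) give, on that neighborhood,
\[
|f(x(u))|^2\le\E(|f(z)|^2\mid x')\sum_{|J|\le k}C^{|J|}\le(Cp)^k\,\E(|f(z)|^2\mid x').
\]
Average over $x'$. The functional $f\mapsto f(x(u))$ on $\mc P_k$ is then seen to be analytic in $u$ with norm at most $(Cp)^{k/2}$. Consequently there is a subspace of $\mc P_k$, of dimension at most $L$, within distance one of the representer of this functional for every $u$ in the real cube.

Let $f_1,f_2,\dots$ be an orthonormal basis of that subspace. The squared norm of the representer is $\gamma_k(x)$, so $\gamma_k(x)\le1+\sum_af_a(x)^2$. Multilinearity gives $f_a(x)=\E\{f_a(z)\mid x\}$. By (A1) and Jensen's inequality,
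\[
\E_Qf_a(x)^2\le\eps^{-1}\E_Gf_a(x)^2\le\eps^{-1}\E f_a(z)^2=\eps^{-1}.
\]
Thus $\E_Q\gamma_k\le L/\eps$, and (ii) follows by concavity.
\end{proof}

\subsection{One Round of the Algorithm}

Fix $t$, and let $\nu,\lambda,\mu,\bm S,D$ be as in that round. Let $x_1,\dots,x_b$ be the intensities in batch $t+1$. Let $X=X_{t+1}$ have rows $\bar x_i/\sqrt b$, and put $\Delta=\Delta_{t+1}=X-Z_{t+1}$. Define
\[
\omega_i=\bar x_i^\top D\bar x_i,\qquad\bar\omega=\frac1b\sum_i\omega_i,\qquad\mu_0^2=\frac1s+\frac{\eps^{-1/k}}{bs\nu}.
\]

\begin{lemma}\label{lem:round}
$\E\|\Delta\|_F^2\le L\{\mu_0^2+\mu_0(\sqrt\nu+\E\sqrt{\bar\omega})\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the truth is feasible.} The matrix $A_t$ has rank at most $R$ and is independent of the current batch. Its diagonal entries are at most $B^2/p$, because $A_0=0$ and $A_t\preceq Z_t^\top Z_t$ for $t\ge1$. Since $\bm S\preceq\bm K_t/\lambda$, we have $\|\bm S_{jj}\|_2\le Ck/(p\lambda)$. Also $\bm S\preceq I$.

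Condition on $A_t$ and $X$. The matrix $E=Y_{t+1}/(\pi\sqrt{bp})-X$ has independent centered entries. They are bounded by $1/(\pi\sqrt{bp})$ and have variances at most $C/(bs)$. With $e_i,e_j$ denoting standard basis vectors, write
\[
(I\otimes E)\bm S^{1/2}=\sum_{ij}E_{ij}\bm H_{ij},\qquad\bm H_{ij}=(I\otimes e_ie_j^\top)\bm S^{1/2}.
\]
Then $\sum_{ij}\bm H_{ij}^\top\bm H_{ij}=b\bm S$ and $\sum_{ij}\bm H_{ij}\bm H_{ij}^\top=(\sum_j\bm S_{jj})\otimes I_b$. Both matrix variances therefore have norm at most $v^2=C(b+k/\lambda)/(bs)$. Each summand has norm at most $\{Ck/(\lambda bs^2)\}^{1/2}\le v$. The matrix Bernstein inequality \citep[Theorem~1.6]{tropp2012} gives
\[
\Pr\big\{\|(I\otimes E)\bm S^{1/2}\|_2>\mu\big\}\le(b+p)(p+1)^{k-1}\exp\Big(-\frac{\mu^2/2}{v^2+v\mu/3}\Big)\le\frac1{np}
\]
for large $C_4$. Since $\|\Delta\|_F\le B$ always, this event contributes at most $C/s$ to the expectation. Off it, $X$ is feasible and
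\begin{equation}\label{eq:2mu}
\|(I\otimes\Delta)\bm S^{1/2}\|_2\le2\mu .
\end{equation}
We assume this in the remaining steps.

\emph{Step 2: a basic inequality.} As $\lambda\le\nu$ and $a\mapsto a/(a+\lambda)$ is operator monotone, $I\otimes(I-D)\preceq\bm S$. The rank of $I-D$ is at most $R$. So (\ref{eq:2mu}) gives $\|\Delta(I-D)^{1/2}\|_F^2\le4R\mu^2$.

The feasible set is convex and contains $X$. Optimality of $Z_{t+1}$ gives $\tr(\Delta DZ_{t+1}^\top)\ge0$, that is, $\|\Delta D^{1/2}\|_F^2\le\tr(\Delta DX^\top)$. By Lemma~\ref{lem:analytic}(i), there is an orthogonal projection $\Pi$ of rank at most $R$ with $\|(I-\Pi)X\|_F\le p^{-1/2}$. Splitting $X^\top=X^\top\Pi+X^\top(I-\Pi)$ in the trace, we obtain
\begin{equation}\label{eq:basic}
\|\Delta\|_F^2\le4R\mu^2+\sqrt R\,\|\Delta DX^\top\|_F+p^{-1/2}\|\Delta\|_F .
\end{equation}

\emph{Step 3: a context for each patient.} Take $\psi$ and $\bm w$ from Lemma~\ref{lem:lift} for $x_i$, and put $\Gamma_i=\gamma_k(x_i)^{1/k}$. The vector $\xi=(I-D)\bar x_i$ equals $A_t^{1/2}\cdot A_t^{1/2}(A_t+\nu I)^{-1}\bar x_i$, so $\xi\xi^\top\preceq(\omega_i/\nu)A_t$. Also $|D\bar x_i|^2\le\omega_i$. Hence $\bm v=\bm w-\psi\otimes\xi$ satisfies
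\[
|\bm v-\psi\otimes D\bar x_i|^2\le Ck/p,\qquad|\bm v|^2\le2\omega_i+Ck/p,\qquad\bm v\bm v^\top\preceq2(\Gamma_i+\omega_i/\nu)\bm K_t .
\]
The last bound places $\bm v$ in the range of $\bm K_t$, where $\bm S^{-1}=I+\lambda\bm K_t^{-1}$. Therefore
\[
|\bm S^{-1/2}\bm v|^2\le C(\omega_i+\lambda\Gamma_i+k/p).
\]
Now $|\Delta D\bar x_i|=|(I\otimes\Delta)(\psi\otimes D\bar x_i)|$. By (\ref{eq:2mu}),
\[
|\Delta D\bar x_i|^2\le C\mu^2(\omega_i+\lambda\Gamma_i+k/p)+Ck\|\Delta\|_F^2/p .
\]
The average of the left side over $i$ is $\|\Delta DX^\top\|_F^2$. Substitute in (\ref{eq:basic}) and absorb the terms that are linear in $\|\Delta\|_F$. With $\bar\Gamma$ the average of the $\Gamma_i$, this gives
\[
\|\Delta\|_F^2\le C\big\{R\mu^2+Rk/p+\sqrt R\,\mu\,(\bar\omega+\lambda\bar\Gamma)^{1/2}\big\}.
\]
Finally $R\le L$, $\mu\le L\mu_0$ and $1/p\le\mu_0^2$, while $\lambda\E\bar\Gamma\le L\nu$ by Lemma~\ref{lem:analytic}(ii). Taking expectations proves the lemma.
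\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We first show that
\begin{equation}\label{eq:carry}
\E\sqrt{\bar\omega}\le C\sqrt R\,\big(\nu+\E\|\Delta_t\|_F^2\big)^{1/2},
\end{equation}
with the convention $\Delta_0=0$. For $t=0$ this holds because $\nu\ge1$ and $\bar\omega\le B^2$.

Let $t\ge1$ and $\Sigma_t=X_t^\top X_t$. By Lemma~\ref{lem:analytic}(i) and the optimality of the truncated singular value decomposition, $\|\widetilde Z_t-X_t\|_F\le2\|\Delta_t\|_F+p^{-1/2}$. We also have $\Sigma_t\preceq2A_t+2\|\widetilde Z_t-X_t\|_F^2I$ and $1/p\le\nu$. Therefore
\[
\Sigma_t+\nu I\preceq C(1+\|\Delta_t\|_F^2/\nu)(A_t+\nu I),
\]
and so
\[
\bar\omega\le C(\nu+\|\Delta_t\|_F^2)\,W,\qquad W=\frac1b\sum_i\bar x_i^\top(\Sigma_t+\nu I)^{-1}\bar x_i .
\]
We bound $\E W$ by the exchangeability argument of \citet{mourtada2022}. Put $\Sigma^+=\Sigma_t+\bar x_1\bar x_1^\top/b$. Since $\nu\ge1/b$, we have $\Sigma^++\nu I\preceq(1+B^2)(\Sigma_t+\nu I)$. The $b+1$ patients that enter $\Sigma^+$ are exchangeable. By Lemma~\ref{lem:analytic}(i), the eigenvalues of $\Sigma^+$ after the $R$th sum to at most $2/p$. Hence
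\[
\E W\le C\,\E\,\bar x_1^\top(\Sigma^++\nu I)^{-1}\bar x_1\le C\,\E\tr\{\Sigma^+(\Sigma^++\nu I)^{-1}\}\le C(R+2).
\]
The Cauchy--Schwarz inequality now gives (\ref{eq:carry}).

Let $a_t=\delta_b^2+s^{-1+2^{-t}}$, so that $\nu=a_t+1/b$, and write $\E\|\Delta_t\|_F^2=\varrho_ta_t$. Since $\nu\ge\delta_b^2$, we have $\mu_0^2\le\delta_b^2\le a_{t+1}$. Moreover,
\[
\mu_0\sqrt\nu\le\frac{\delta_b}{\sqrt s}+s^{-1+2^{-t-1}}+\frac1{\sqrt{bs}}+\sqrt{\frac{\eps^{-1/k}}{bs}}\le3a_{t+1}.
\]
Lemma~\ref{lem:round} and (\ref{eq:carry}) therefore give $\varrho_{t+1}\le L(1+\sqrt{\varrho_t})$, with the same $L$ in every round. As $\varrho_0=0$, induction gives $\varrho_t\le4L^2$ for all $t$.

If $T=T_0$, then $s^{2^{-T}}\le2$, and so $a_T\le3\delta_b^2$. Otherwise $T=1$ and $b=n<T_0$, and then $a_1=\delta_b^2+\sqrt{n/N}\le(1+\sqrt{T_0})\delta_b^2$. In both cases $b\ge n/(2T_0)$, so
\[
\E\|\Delta_T\|_F^2\le L\Big(\frac1s+\sqrt{\frac{\eps^{-1/k}}N}\Big).
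\]
The left side is the mean squared error of the intensities in the last batch. The function $\phi^{-1}$ is Lipschitz on $[\phi(-M),\phi(M)]$, and the covering sets have total size at most $2n$. The theorem follows.
\end{proof}

\end{document}
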